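\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\krank}{\operatorname{K-rank}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\prob}{\mathbb{P}}

\title{Overcomplete order-3 tensor decomposition:\\ a short robustness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Chen and Rademacher on decomposing symmetric overcomplete order-3 tensors in the presence of noise. The algorithm and the range of parameters are unchanged. The original proof relies on the robust Kruskal theorem, a robustness theorem for Jennrich's algorithm and the Gaussian correlation inequality. Ours relies on Weyl's inequality, Gershgorin's theorem and the density of a projection of a random unit vector. The main step is a proof of robust uniqueness for symmetric tensors that takes about a page and uses no induction.
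\end{abstract}

\section{Introduction}

In \emph{symmetric order-3 tensor decomposition} one is given an approximation of $T=\sum_{i=1}^n a_i\otimes a_i\otimes a_i$ and has to estimate the components $a_i\in\RR^d$. Jennrich's algorithm does this when the components are linearly independent. The remaining case is called \emph{overcomplete}.

Chen and Rademacher \cite{CR} treat the case where $n=r+k$, any $r$ components are well conditioned, and $2k+2\le r$. Their algorithm guesses two directions almost orthogonal to $k$ components, finds the other $r$ with Jennrich's algorithm, subtracts them, and finds the last $k$. It repeats until the result fits the input. Their main theorem says that this tolerates inverse polynomial noise and takes polynomial expected time for each fixed $k$. It is the basis of their results on blind deconvolution and Gaussian mixtures.

\subsection{Our results}

We prove that theorem \cite[Theorem 3.1]{CR} in full, as Theorem~\ref{thm:main} below. Each of the three parts of the original argument becomes simpler.

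\paragraph{Uniqueness of decomposition}
A bounded decomposition that fits the input has to be close to the true one. In \cite{CR} this is quoted from Bhaskara, Charikar and Vijayaraghavan \cite{BCV}. They first bound the robust Kruskal rank of the competing decomposition, and then prove a robust permutation lemma by an induction designed to keep errors from compounding. In the symmetric case, which is the one needed, we avoid both steps. We write each competing component as a sparse combination of the true ones, and a covering argument shows that the combination has one term.

\paragraph{Robust decomposition}
One lemma, proved from scratch, handles both calls to Jennrich's algorithm and both least squares problems. It replaces a quoted theorem and four lemmas. We never solve the least squares problem, and only compare its optimum with one explicit candidate.

\paragraph{Probability bounds}
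A random direction must be close to a certain subspace, and it must also be generic. We ask for genericity of its \emph{normalized projection} onto the subspace instead. The two requirements are then independent. This removes the analysis of intersecting bands in \cite{CR}, together with the Gaussian correlation inequality.

\subsection{Related work}

The algorithm and the division of its analysis into three parts are due to \cite{CR}. Jennrich's algorithm goes back to \cite{Har,LRA}. Our treatment of its stability is a condensed version of the usual eigenvector perturbation argument \cite{GVX,BCMV}, and we claim no new idea there.

For exact tensors, uniqueness is Kruskal's theorem \cite{Kru}. From its proof we take the idea of contracting with a vector orthogonal to many competing components and comparing ranks. This idea is also used in \cite{BCV}, whose theorem covers nonsymmetric tensors as well. Our Lemma~\ref{lem:rank} is a quantitative form of a familiar rank bound; see \cite[Proposition 2.5]{TBL}. Other proofs of Kruskal's theorem are given by Rhodes \cite{Rho}, Lovitz and Petrov \cite{LP}, and Taveira Blomenhofer and Lovitz \cite{TBL}. Domanov and De Lathauwer \cite{DL} gave an algebraic algorithm under Kruskal's condition, and Sivan \cite{Siv} recently gave one that runs in polynomial time for all $k$. These uniqueness and recovery theorems are stated for exact input, whereas we need polynomial error bounds.

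The passage from matching spans to matching vectors also occurs in dictionary learning, in lemmas of Hillar and Sommer \cite[Lemma 1]{HS} and, with noise, of Garfinkle and Hillar \cite[Lemma 1]{GH}. These are the closest precedents for Steps 2 and 3 of our uniqueness proof, and the idea of intersecting the matched spans appears there. The error bound in \cite{GH} involves products of sines of angles between subspaces. We compare coefficients one at a time, which gives a polynomial bound directly.

\section{Notation and preliminaries}\label{sec:prelim}

As in \cite{CR}, real arithmetic has unit cost, and singular value decompositions, eigendecompositions and least squares problems are left to standard polynomial time routines. We treat their answers as exact; the end of Section~\ref{sec:together} explains why approximate answers suffice. We write $[n]=\{1,\dots,n\}$.

\paragraph{Matrices and vectors}
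The symbol $\norm{\cdot}$ stands for the Euclidean norm of a vector, the spectral norm of a matrix and the Frobenius norm of an order-3 tensor. We write $\sigma_i(X)$ for the $i$-th largest singular value (zero if $i$ exceeds the rank), $X^\dagger$ for the pseudoinverse, and $X_S$ for the submatrix of columns indexed by $S$. The orthogonal projection onto a subspace $H$ is $\Pi_H$.

\begin{definition}[\cite{Kru,BCV}]
A matrix $A\in\RR^{d\times n}$ has \emph{robust Kruskal rank} at least $r$ with threshold $\tau>0$, written $\krank_\tau(A)\ge r$, if $\sigma_r(A_S)\ge1/\tau$ whenever $\abs S=r$. Equivalently,
\begin{equation}\label{eq:sparse}
\norm{Ac}\ge\norm c/\tau\quad\text{for all $c\in\RR^n$ with at most $r$ nonzero entries.}
\end{equation}
\end{definition}
In that case $A_S^\dagger A_S=\Id$ and $\norm{A_S^\dagger}\le\tau$ for $\abs S\le r$, and each column of $A$ has norm at least $1/\tau$.

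\paragraph{Tensors}
The contraction of $R\in\RR^{d\times d\times d}$ with $x\in\RR^d$ is the matrix $R_x$ with entries $(R_x)_{j\ell}=\sum_i x_iR_{ij\ell}$. We have $\norm{R_x}\le\norm R\norm x$ and $(a^{\otimes3})_x=\inner xa\,aa^\top$.

\paragraph{Error propagation}
Let $L=d+\tau+M$, where $M$ bounds the norms of the components. We will always have $L\ge d\ge4$ and $n\le2d$. Given an error level $\delta>0$, we write
\[
f\lesssim g\ \text{ if } f\le L^Cg \text{ for an absolute constant } C,
\qquad
X\approx Y\ \text{ if } \norm{X-Y}\lesssim\delta .
\]
Every statement in this notation assumes $\delta\le L^{-C_0}$ for a large enough constant $C_0$. Both $C_0$ and the exponents in a conclusion depend only on the exponents in the hypotheses. In particular, a quantity cannot be both $\gtrsim1$ and $\approx0$.

Call a matrix $X$ with $s$ columns \emph{well conditioned} if $\norm X\lesssim1$ and $\sigma_s(X)\gtrsim1$. We use the following rules, always in chains of bounded length.
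\begin{itemize}
\item A relation $X\approx Y$ can be multiplied by a factor of norm $\lesssim1$. One can add $\lesssim1$ such relations if they have a common exponent.
\item If $X$ is well conditioned and $Y\approx X$, then $Y$ is well conditioned, by Weyl's inequality. If they are square, then $Y^{-1}\approx X^{-1}$, because $Y^{-1}-X^{-1}=Y^{-1}(X-Y)X^{-1}$.
\item If $t$ is real and $t^3\approx1$, then $t\approx1$, because $t^2+t+1\ge3/4$.
\end{itemize}

\section{Overcomplete order-3 tensor decomposition}

Let $T=\sum_{i\in[r+k]}a_i^{\otimes3}$, and suppose for now that we know generic vectors $u,v$ orthogonal to $a_{r+1},\dots,a_{r+k}$. Then $T_u$ and $T_v$ involve only the independent vectors $a_1,\dots,a_r$. These are eigenvectors of $T_uT_v^\dagger$ with distinct eigenvalues $\inner u{a_i}/\inner v{a_i}$, which determines their directions. Fitting $T_u$ determines their scales. After subtracting them we are left with $k$ independent components, and the same procedure applies again.

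\subsection{Approximation algorithm and main theorem}

Algorithm~\ref{alg:main} is \cite[Algorithm 2]{CR}, with the block of steps that it performs twice written as a subroutine. If the inverse or a real eigenbasis in the subroutine does not exist, the current iteration is discarded.

\begin{algorithm}[ht]
\caption{$\textsc{Extract}(R,s)$: Jennrich's algorithm followed by least squares}\label{alg:extract}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} tensor $R\in\RR^{d\times d\times d}$, number of vectors $s$.
\State draw independent uniformly random unit vectors $x,y\in\RR^d$;
\State let $W\in\RR^{d\times s}$ consist of the top $s$ left singular vectors of $R_x$;
\State find a basis $p_1,\dots,p_s$ of unit eigenvectors of $N=(W^\top R_xW)(W^\top R_yW)^{-1}$, and set $\tilde a_i=Wp_i$;
\State find $\xi\in\RR^s$ minimizing $\norm{\sum_i\xi_i\inner x{\tilde a_i}\tilde a_i\tilde a_i^\top-R_x}_F$;
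\Statex \textbf{Outputs:} $\xi_i^{1/3}\tilde a_i$ for $i\in[s]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Approximate tensor decomposition \cite{CR}}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Inputs:} tensor $\tilde T$, tolerance $\eps$, integers $r,k$ (with $n=r+k$), norm bound $M$.
\Repeat
\State $(\check a_1,\dots,\check a_r)\gets\textsc{Extract}(\tilde T,r)$;
\State $(\check a_{r+1},\dots,\check a_n)\gets\textsc{Extract}\bigl(\tilde T-\sum_{i\le r}\check a_i^{\otimes3},k\bigr)$;
\Until{$\norm{\tilde T-\sum_{i\le n}\check a_i^{\otimes3}}\le\eps$ and $\max_i\norm{\check a_i}\le2M$}
\Statex \textbf{Outputs:} $\check a_1,\dots,\check a_n$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness of Algorithm~\ref{alg:main}]\label{thm:main}
There is an absolute constant $\beta\in\mathbb N$ with the following property. Let $1\le k\le(r-2)/2$ and $n=r+k$. Let $A=[a_1,\dots,a_n]\in\RR^{d\times n}$ satisfy $\krank_\tau(A)\ge r$ and $\max_i\norm{a_i}\le M$. Put $T=\sum_ia_i^{\otimes3}$ and $L=d+\tau+M$. Suppose that
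\[
0<\eps_{out}\le1,\qquad \norm{T-\tilde T}\le\eps_{out}/L^{2\beta},\qquad \eps=\eps_{out}/L^\beta .
\]
Then Algorithm~\ref{alg:main} halts almost surely, and there is a permutation $\pi$ of $[n]$ such that its output satisfies $\norm{a_{\pi(i)}-\check a_i}\le\eps_{out}$ for all $i$. Its expected running time is bounded by a fixed polynomial in $d^k,\eps_{out}^{-k},\tau^k,M^k$.
\end{theorem}

This gives \cite[Theorem 3.1]{CR}, with $L^\beta$ and $L^{2\beta}$ as the two polynomials there. That statement also has a parameter $m\le\min_i\norm{a_i}$ and assumes $\eps_{out}\le m^3$. We need neither, since $\norm{a_i}\ge1/\tau$.

\begin{proof}[Proof idea]
Any output that passes the stopping test is accurate, however it was found (Theorem~\ref{thm:unique}). It remains to show that the test is passed often enough. The subroutine succeeds when $x,y$ are close to an ideal pair $u,v$ as above, because the difference can be counted as noise (Lemma~\ref{lem:extract}). For error level $\delta$, this has probability at least $\delta^{2k}/2$ in the first call and at least $1/2$ in the second (Lemma~\ref{lem:prob}).
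\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

Throughout this section $A$ and $T$ are as in Theorem~\ref{thm:main}. Thus $2k+2\le r\le d$, and $A_S$ is well conditioned for $1\le\abs S\le r$.

\subsection{Uniqueness of decomposition}

\begin{theorem}[Robust uniqueness]\label{thm:unique}
Let $T'=\sum_{j\in[n]}b_j^{\otimes3}$ with $\max_j\norm{b_j}\lesssim1$. If $T'\approx T$, then there is a permutation $\pi$ of $[n]$ with $b_j\approx a_{\pi(j)}$ for all $j$.
\end{theorem}

We first show that a combination of the matrices $a_ia_i^\top$ that nearly has low rank has few large coefficients.

\begin{lemma}\label{lem:rank}
If $c\in\RR^n$ and $S\subseteq[n]$ has size $s$ with $1\le s\le k+2$, then
\[
\min_{i\in S}\abs{c_i}\le\tau^2\,\sigma_s\Bigl(\sum_{i\in[n]}c_ia_ia_i^\top\Bigr).
\]
\end{lemma}
\begin{proof}
Since $n+s\le2r$, there are sets $P,Q$ of size at most $r$ with $P\cup Q=[n]$ and $P\cap Q=S$. Let $U$ and $V$ consist of the rows indexed by $S$ in $A_P^\dagger$ and $A_Q^\dagger$, respectively. For $i\in S$ we have $Ua_i=Va_i=e_i$. For $i\notin S$, one of $Ua_i,Va_i$ is zero. Hence $U(\sum_ic_ia_ia_i^\top)V^\top=\diag(c_i)_{i\in S}$. The claim follows from $\norm U,\norm V\le\tau$.
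\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Let $B=[b_1,\dots,b_n]$. Below, $J$ and $J'$ denote subsets of $[n]$ of size $k+1$.

\medskip\noindent
\emph{Step 1: for each $J$ there are a set $I=I(J)$ of size $k+1$ and a matrix $E$ with $B_J\approx A_IE$.}

Let $H=\{b_j:j\notin J\}^\perp$, which has codimension at most $r-1$. For any set $P$ of $r$ indices there is therefore a unit vector $c$ with $A_Pc\in H$, and
\[
1/\tau\le\norm{A_Pc}=\norm{\Pi_HA_Pc}\le\sqrt r\,\max_{i\in P}\norm{\Pi_Ha_i}.
\]
So $\norm{\Pi_Ha_i}\ge1/(\tau\sqrt r)$ holds for all but at most $r-1$ indices. Let $I$ consist of $k+1$ indices for which it holds. By Lemma~\ref{lem:sphere}(a) with $t=1/(2d^{3/2})$ and a union bound, some unit vector $x\in H$ has $\abs{\inner x{a_i}}\gtrsim1$ for all $i\in I$.

The matrix $T'_x=\sum_{j\in J}\inner x{b_j}b_jb_j^\top$ has rank at most $k+1$, so $\sigma_{k+2}(T_x)\approx0$. For $\ell\notin I$, Lemma~\ref{lem:rank} with $S=I\cup\{\ell\}$ now forces $\inner x{a_\ell}\approx0$. Thus
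\[
A_IDA_I^\top\approx B_JD'B_J^\top,\qquad D=\diag(\inner x{a_i})_{i\in I},\quad D'=\diag(\inner x{b_j})_{j\in J}.
\]
Multiplying on the right by $(A_I^\dagger)^\top D^{-1}$ gives $A_I\approx B_JG$ for a square matrix $G$. Then $\norm{B_J}\,\sigma_{k+1}(G)\ge\sigma_{k+1}(B_JG)\gtrsim1$. Hence $\norm{G^{-1}}\lesssim1$ and $B_J\approx A_IG^{-1}$.

\medskip\noindent
\emph{Step 2: $b_j\approx Ac_j$ for some $c_j$ supported in $S_j:=\bigcap_{J\ni j}I(J)$.}

For each $J\ni j$, Step 1 gives $b_j\approx Ac^J$ with $c^J$ supported in $I(J)$. A difference $c^J-c^{J'}$ has at most $2k+2\le r$ nonzero entries, so $c^J\approx c^{J'}$ by \eqref{eq:sparse}. Fix one $J\ni j$. Each coordinate outside $S_j$ is zero in some $c^{J'}$, and so it is $\approx0$ in $c^J$. Setting these at most $n$ coordinates of $c^J$ to zero gives $c_j$.

\medskip\noindent
\emph{Step 3: each $S_j$ has at most one element.}

First, $S=\bigcup_jS_j$ has at least $k+2$ elements. Otherwise pick $i\notin S$. A row of $A_{S\cup\{i\}}^\dagger$ gives a vector $x$ with $\norm x\le\tau$, $\inner x{a_i}=1$ and $\inner x{a_\ell}=0$ for $\ell\in S$. By Step 2, $\inner x{b_j}\approx0$ for all $j$, so $T_x\approx T'_x\approx0$. But Lemma~\ref{lem:rank} for the set $\{i\}$ gives $\norm{T_x}\ge\tau^{-2}$, a contradiction.

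Now suppose that some $S_j$ contains two elements. Pick $k$ other elements of $S$, and for each of them a set $S_{j'}$ containing it. Let $J$ contain $j$ and these at most $k$ indices $j'$. By the definition in Step 2, $I(J)$ contains $S_j$ and each chosen $S_{j'}$. So it contains $k+2$ elements, although $\abs{I(J)}=k+1$.

\medskip\noindent
\emph{Step 4: matching the components.}

By Steps 2 and 3, $b_j\approx t_ja_{\pi(j)}$ for some real numbers $t_j$ and some map $\pi:[n]\to[n]$. Substituting in $T-T'\approx0$ gives
\[
\sum_{i\in[n]}\gamma_ia_i^{\otimes3}\approx0,\qquad\text{where }\gamma_i=1-\sum_{j:\,\pi(j)=i}t_j^3 .
\]
Contract with $a_i$ and apply Lemma~\ref{lem:rank} to the set $\{i\}$. We get $\gamma_i\norm{a_i}^2\approx0$, so $\gamma_i\approx0$. An index outside the image of $\pi$ would have $\gamma_i=1$, so $\pi$ is a permutation. Then $t_j^3\approx1$, and hence $t_j\approx1$, for all $j$.
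\end{proof}

\subsection{Robust decomposition}

We say that a pair of unit vectors $u,v$ \emph{separates} $S\subseteq[n]$ if, with $\lambda_i=\inner u{a_i}/\inner v{a_i}$,
\begin{equation}\label{eq:separate}
\abs{\inner u{a_i}}\gtrsim1,\qquad\abs{\inner v{a_i}}\gtrsim1,\qquad\abs{\lambda_i-\lambda_j}\gtrsim1
\end{equation}
for all $i\in S$ and, in the last inequality, all $j\in S\setminus\{i\}$. A call to \textsc{Extract} \emph{recovers} $S$ if its outputs can be labeled $\check a_i$, $i\in S$, so that $\check a_i\approx a_i$.

\begin{lemma}\label{lem:extract}
Let $1\le s=\abs S\le r$ and let $u,v$ separate $S$. Write $D_w=\diag(\inner w{a_i})_{i\in S}$. If the vectors $x,y$ drawn by $\textsc{Extract}(R,s)$ satisfy
\[
x\approx u,\qquad R_x\approx A_SD_uA_S^\top,\qquad R_y\approx A_SD_vA_S^\top,
\]
then the call recovers $S$.
\end{lemma}
\begin{proof}
\emph{Part 1: the subspace.} By Weyl's inequality, $\norm{(\Id-WW^\top)R_x}=\sigma_{s+1}(R_x)\approx0$. So $(\Id-WW^\top)A_SD_uA_S^\top\approx0$. Multiplying on the right by $(A_S^\dagger)^\top D_u^{-1}$ gives $A_S\approx WF$, where $F=W^\top A_S$. Since $W$ has orthonormal columns, the square matrix $F$ is well conditioned. So is $FD_vF^\top\approx W^\top R_yW$. Therefore $N$ exists, and
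\[
N\approx(FD_uF^\top)(FD_vF^\top)^{-1}=F\Lambda F^{-1},\qquad\Lambda=\diag(\lambda_i)_{i\in S}.
\]

\emph{Part 2: the directions.} We have $F^{-1}NF\approx\Lambda$, so by \eqref{eq:separate} the Gershgorin discs of $F^{-1}NF$ are disjoint. Hence $N$ has $s$ simple real eigenvalues $\mu_i\approx\lambda_i$, $i\in S$. Label the $p_i$ accordingly. Fix $i$ and let $q=F^{-1}p_i$. Then $\norm q\lesssim1$ and
\[
\Lambda q\approx F^{-1}NFq=\mu_iq\approx\lambda_iq .
\]
By \eqref{eq:separate}, $q_j\approx0$ for $j\ne i$. Thus $\tilde a_i=WFq\approx A_Sq\approx q_ia_i$. As $\norm{\tilde a_i}=1$, we have $\abs{q_i}\gtrsim1$. So $z_i:=\tilde a_i/q_i$ satisfies $z_i\approx a_i$.

\emph{Part 3: the scales.} Change variables from $\xi$ to $t$ by writing the outputs as $\xi_i^{1/3}\tilde a_i=t_iz_i$. With $Z=[z_i]_{i\in S}$, the least squares objective becomes
\[
\norm{Z\diag(t_i^3\inner x{z_i})Z^\top-R_x}_F .
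\]
It is $\approx0$ at $t=(1,\dots,1)$, and hence also at any minimizer $t$. Subtracting the two residuals gives $Z\diag\bigl((t_i^3-1)\inner x{z_i}\bigr)Z^\top\approx0$. Here $Z\approx A_S$ is well conditioned and $\abs{\inner x{z_i}}\approx\abs{\inner u{a_i}}\gtrsim1$. So $t_i^3\approx1$, and $t_iz_i\approx a_i$. (The same argument applies if the objective uses the spectral norm.)
\end{proof}

\subsection{Probability bounds}

The next lemma covers both calls to \textsc{Extract}. The set $S$ indexes the components to be found, and $K$ indexes those to be cancelled.

\begin{lemma}\label{lem:prob}
Let $S,K\subseteq[n]$ be disjoint, with $1\le\abs S\le r$ and $\abs K\le k$. Let $R\approx\sum_{i\in S\cup K}a_i^{\otimes3}$ be a fixed tensor. Then $\textsc{Extract}(R,\abs S)$ recovers $S$ with probability at least $\delta^{2\abs K}/2$.
\end{lemma}
\begin{proof}
Let $H=\{a_i:i\in K\}^\perp$, and set $u=\Pi_Hx/\norm{\Pi_Hx}$ and $v=\Pi_Hy/\norm{\Pi_Hy}$. By invariance under rotations of $H$, the vectors $u,v$ are uniform on the unit sphere of $H$, and $u,v,\Pi_{H^\perp}x,\Pi_{H^\perp}y$ are independent. So the following two events are independent:
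\[
\mathcal E_1=\{\norm{\Pi_{H^\perp}x}\le\delta\text{ and }\norm{\Pi_{H^\perp}y}\le\delta\},\qquad
\mathcal E_2=\{u,v\text{ separate }S\}.
\]
On $\mathcal E_1$ we have $\norm{x-u},\norm{y-v}\le2\delta$. Since $u\in H$, this gives $R_x\approx R_u\approx A_SD_uA_S^\top$, and likewise for $y$ and $v$. By Lemma~\ref{lem:extract}, the call recovers $S$ on $\mathcal E_1\cap\mathcal E_2$. Lemma~\ref{lem:sphere}(b) gives $\prob[\mathcal E_1]\ge\delta^{2\abs K}$, so it remains to show that $\prob[\mathcal E_2]\ge1/2$.

Let $c$ be supported on at most two indices of $S$. Then $\Pi_HAc=A(c-c')$ for some $c'$ supported in $K$. As $k+2\le r$, \eqref{eq:sparse} gives $\norm{\Pi_HAc}\ge\norm c/\tau$. In particular $\inner v{a_i}\ne0$ almost surely for $i\in S$. Each of the at most $2d^2$ quantities in \eqref{eq:separate} equals $\abs{\inner w{Ac}}$, where $w\in\{u,v\}$ and $c$ is such a vector, independent of $w$, with $\norm c\ge1/L$. For the first two kinds take $c=e_i$. For the third take $w=u$ and $c=e_i/\inner v{a_i}-e_j/\inner v{a_j}$. Apply Lemma~\ref{lem:sphere}(a), conditionally on $c$, with $t=1/(4d^{5/2})$. By a union bound, with probability at least $1/2$ all these quantities are at least $t/(\tau L)\gtrsim1$.
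\end{proof}

\subsection{Putting everything together}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply the results above at two error levels, both at most $L^{-\beta}$. The exponent $C$ below and the required $C_0$ do not depend on $\beta$, so we may fix an integer $\beta\ge\max\{C_0,C+1\}$.

\emph{Accuracy.} Take $\delta=\eps$. When the algorithm stops, $\norm{T-\sum_i\check a_i^{\otimes3}}\le2\delta$ and $\norm{\check a_i}\le2M$ for all $i$. Theorem~\ref{thm:unique} gives a permutation $\pi$ with $\norm{\check a_i-a_{\pi(i)}}\le L^C\eps\le\eps_{out}$.

\emph{Running time.} Take $\delta=\eps_{out}/L^{2\beta}$, so that $\norm{T-\tilde T}\le\delta$, and consider one iteration. By Lemma~\ref{lem:prob} with $S=[r]$ and $K=[n]\setminus[r]$, the first call recovers $[r]$ with probability at least $\delta^{2k}/2$. Condition on any such outcome. The input of the second call is then $\approx\sum_{i>r}a_i^{\otimes3}$. By Lemma~\ref{lem:prob} with $S=[n]\setminus[r]$ and $K=\emptyset$, that call recovers the remaining components with probability at least $1/2$. When both calls succeed,
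\[
\Bigl\lVert\tilde T-\sum_i\check a_i^{\otimes3}\Bigr\rVert\le L^C\delta\le\eps,
\qquad
\max_i\norm{\check a_i}\le M+L^C\delta\le M+1/L\le2M,
\]
where we used $M\ge1/\tau\ge1/L$. So the algorithm stops.

The iterations are independent, so their expected number is at most $4\delta^{-2k}=4(L^{2\beta}/\eps_{out})^{2k}$. Each takes polynomial time, and $L^k\le d^k(d^k+\tau^k+M^k)$ because $d\ge3$. This gives the stated bound.
\end{proof}

\paragraph{Approximate linear algebra}
The accuracy argument uses only the stopping test. In the running time argument we have $\eps^2\le\delta$. The proof of Lemma~\ref{lem:extract} is therefore unaffected by additive errors of $\eps^2$ in the residual $\norm{(\Id-WW^\top)R_x}$, in the eigenvectors $p_i$, and in the least squares optimum. In the successful iterations counted above, the relevant norms, condition numbers and inverse spectral gaps are $L^{O(1)}$, and $L\le1/\eps$. Standard routines then reach this precision in time $\poly(d,1/\eps)$ (compare \cite[Section 5.3]{GVX}), and any iteration that takes longer can be discarded.

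\appendix
\section{Technical lemmas}

\subsection{Perturbation bounds}

We use two textbook facts \cite{HJ}. \emph{Weyl's inequality} states that $\abs{\sigma_i(X)-\sigma_i(Y)}\le\norm{X-Y}$ for matrices of the same size. \emph{Gershgorin's theorem} implies that if the discs $\{z\in\mathbb C:\abs{z-X_{ii}}\le\sum_{j\ne i}\abs{X_{ij}}\}$ of a square matrix $X$ are pairwise disjoint, then each contains exactly one eigenvalue, counted with multiplicity. If $X$ is real then so are these eigenvalues, because each disc is invariant under conjugation.

\subsection{Random unit vectors}

\begin{lemma}\label{lem:sphere}
Let $H$ be a nonzero subspace of $\RR^d$ and let $0<t\le1$.
\begin{enumerate}
\item[(a)] If $w$ is uniform on the unit sphere of $H$ and $g\in\RR^d$, then $\prob[\abs{\inner wg}<t\norm{\Pi_Hg}]\le t\sqrt d$.
\item[(b)] If $x$ is uniform on the unit sphere of $\RR^d$ and $H$ has codimension $\ell\le d-2$, then $\prob[\norm{\Pi_{H^\perp}x}\le t]\ge t^\ell$.
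\end{enumerate}
\end{lemma}
\begin{proof}
For $1\le\ell\le h-2$, the first $\ell$ coordinates of a uniform unit vector in $\RR^h$ have a density $f(z)$ proportional to $(1-\norm z^2)^{(h-\ell-2)/2}$ on the unit ball. It is nonincreasing in $\norm z$.

For (a), let $h=\dim H$ and assume $\Pi_Hg\ne0$. If $h\ge3$, take $\ell=1$. The probability is at most $2tf(0)$, and $f(0)=\Gamma(h/2)/\bigl(\sqrt\pi\,\Gamma((h-1)/2)\bigr)\le\sqrt{h/(2\pi)}$. If $h=2$ the probability is $(2/\pi)\arcsin t\le t$, and if $h=1$ it is zero.

For (b), the case $\ell=0$ is trivial. Otherwise take $h=d$. The probability is
\[
t^\ell\int_{\norm z\le1}f(tz)\,dz\ \ge\ t^\ell\int_{\norm z\le1}f(z)\,dz=t^\ell.\qedhere
\]
\end{proof}

\end{document}
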